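# Learning Belief Networks with Θ(N³) Mutual Information Tests under Collider Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Bell and Liu gave an algorithm that recovers a belief network on $N$ nodes with $O(N^4)$ conditional mutual information tests when the distribution is *normal DAG-faithful*. We weaken the assumption and lower the bound. Our assumption, *collider dominance*, is that the distribution is faithful and that two non-adjacent parents of a node share more information given that node than given any one of its other parents. Normal DAG-faithfulness implies collider dominance, but it holds only on polytrees. Collider dominance holds with positive measure on every DAG.

Under collider dominance, and with exact tests, our algorithm recovers the Markov equivalence class with $O(N^3)$ tests, whatever the degrees and clique sizes. Under the original assumption it uses $O(N^2)$. If each pair is allowed a fixed, known number $k$ of exceptions to dominance, it uses $O(N^{k+3})$. We prove matching lower bounds, also for randomized algorithms, when the variables may have arbitrary finite ranges.

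## 1 Introduction

A belief network describes a joint distribution by a directed acyclic graph (DAG). One way to learn the graph is to optimize a score. Another, which we follow, is to run conditional independence (CI) tests and infer the graph from the answers. If the distribution is only known to be faithful and the tests only answer yes or no, exponentially many tests are needed in the worst case [Mokhtarian *et al.*, 2021; Franquesa Monés *et al.*, 2026].

Cheng, Bell and Liu [Cheng *et al.*, 1997] proposed to avoid this cost by comparing numerical values of conditional mutual information. Their $O(N^4)$ guarantee assumes that opening more paths between two nodes increases their mutual information. A later version of this assumption [Cheng *et al.*, 2002] was shown to conflict with faithfulness outside a very small class of graphs, on which $O(N^2)$ tests suffice [Chickering and Meek, 2006]. We show that the 1997 version holds only on polytrees. So neither version gives a guarantee for general multiply connected networks.

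We obtain such a guarantee by keeping just one consequence of the assumption. If $a\to c\leftarrow b$ with $a,b$ non-adjacent, and $u$ is another parent of $c$, we ask that

$$I(a;b\mid u)<I(a;b\mid c). \tag{1}$$

We do not even require (1) when $u$ is itself a common child of $a$ and $b$. A faithful distribution is *$k$-dominant* if, for each non-adjacent pair, at most $k$ nodes $u$ break this requirement. With exact tests and fixed $k$, our results are as follows.

1. Given $k$, every $k$-dominant network can be learned with $O(N^{k+3})$ tests (Theorem 1).
2. Over arbitrary finite ranges, every algorithm needs $\Omega(N^{k+3})$ tests for this task, even if it is randomized and may measure information between sets of nodes (Theorem 2).
3. Every normal DAG-faithful distribution is 0-dominant, and our algorithm learns it with $O(N^2)$ tests. On every DAG, the proportion of 0-dominant distributions tends to one near the uniform distribution (Section 4).

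Section 2 fixes the notation. Section 3 gives the algorithm, its correctness and its complexity. Section 4 studies the assumption, and Section 5 discusses related work and limitations.

## 2 An Approach Based on Ranking

Let $V$ be a set of $N$ discrete variables with distribution $P$, and let $G$ be a DAG on $V$. Paths are simple and may use arcs in either direction. An interior node of a path is a *collider* if both of its arcs on the path point to it. We write $\mathrm{An}(Y)$ for the set $Y$ together with its ancestors.

A path is *open* given $Z$ if its colliders lie in $\mathrm{An}(Z)$ and its other interior nodes lie outside $Z$. An open path between $a$ and $b$ is contained in $\mathrm{An}(Z\cup\{a,b\})$. If there is no open path, $Z$ *d-separates* $a$ and $b$. We say that $P$ is *faithful* to $G$, or that $G$ is a *perfect map* of $P$, if the conditional independences of $P$ are exactly the d-separations of $G$.

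A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ non-adjacent. A *sink* is a node without children. The *family* of a node consists of the node and its parents. The *moral graph* joins any two nodes that share a family. A *polytree* is a DAG whose underlying undirected graph is a forest. We use two standard facts.

* **(F1)** $Z$ d-separates $a$ and $b$ if and only if it separates them in the moral graph of the induced subgraph $G[\mathrm{An}(Z\cup\{a,b\})]$ [Lauritzen *et al.*, 1990]. In particular, deleting a sink from a perfect map gives a perfect map of the marginal distribution. Also, two nodes are joined in the moral graph of a perfect map exactly when they are dependent given all other nodes.
* **(F2)** Two DAGs are *Markov equivalent*, meaning that they have the same d-separations, if and only if they have the same adjacencies and v-structures [Verma and Pearl, 1990].

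A *test* returns the exact value of

$$I(a;b\mid Z)=h(Z\cup\{a\})+h(Z\cup\{b\})-h(Z)-h(Z\cup\{a,b\}), \tag{2}$$

where $h$ is joint entropy. This value is zero exactly when $a$ and $b$ are independent given $Z$. Like Cheng, Bell and Liu, we assume reliable tests and count how many are made.

A set separating $a$ and $b$ must omit their common children. Inequality (1) suggests ranking the other nodes $u$ by $I(a;b\mid u)$ and omitting those at the top. This need not work in the whole graph, because (1) says nothing about most nodes. We show that it does work, for a suitable pair, in any neighborhood that is a clique of the moral graph and whose central node cannot safely be deleted. Trying every cut of every ranking at every step would still cost $O(N^4)$ tests. We save a factor of $N$ by remembering, for each pair, which nodes can be omitted from then on.

## 3 The Construction Algorithm

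The phases are drafting, peeling and orienting. The draft is the moral graph. Each peeling step either deletes a node and records its parents, or divides a block of nodes into an earlier and a later part. Orienting uses no tests.

### 3.1 The Algorithm

The input includes an integer $k\ge0$. The algorithm maintains the set $W$ of remaining nodes, an ordered partition of $W$ into *blocks*, and an undirected graph $M$ on $W$. For each unordered pair $a,b$ it also keeps a set $K(a,b)$ of *marked* nodes. It builds a DAG $H$.

**Phase I: (Drafting)**

1. Let $W=V$ form a single block, and let every $K(a,b)$ be empty.
2. Join $a$ and $b$ in $M$ if $I(a;b\mid V\setminus\{a,b\})>0$.

**Phase II: (Peeling)** Repeat steps 3–5 until $W$ is empty.

3. Let $R$ be the last block and $S=W\setminus R$. Let $U_v$ consist of $v$ and its neighbors in $M$. Among the nodes $v\in R$ for which $U_v$ is a clique of $M$, choose one with $|U_v|$ smallest. Call **examine**$(v)$.
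4. If $v$ is accepted, make $U_v\setminus\{v\}$ its parent set in $H$. Delete $v$ from $W$, $R$ and $M$, and discard $R$ if it is empty. Retest each pair of these parents given the rest of $W$, and delete its edge from $M$ if it is independent.
5. If instead a triple $(a,b,Z)$ is returned, call **split**$(a,b,Z)$.

**Phase III: (Orienting)**

6. Output the equivalence class of $H$. Its compelled arcs are obtained from the v-structures of $H$ by the rules of [Meek, 1995a].

Inside **examine**, write $U=U_v$. An *eligible pair* consists of two nodes $a,b\in U$, at least one of them in $R$. Its *list* is $U\setminus\{a,b\}$ in decreasing order of $I(a;b\mid u)$, with ties broken in a fixed way. A list is computed only when needed, and the values $I(a;b\mid u)$ are stored for later calls.

The operation **probe**$(a,b,L,i)$ tests $a$ and $b$ given each of the sets

$$Z=\bigl(S\cup\{v\}\cup(U\setminus L)\cup F\bigr)\setminus\{a,b\},\qquad F\subseteq L\cap U,\quad |F|\le i. \tag{3}$$

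As soon as a probe finds an independence, **examine** stops and returns $(a,b,Z)$.

**Procedure examine$(v)$**

1. If $|U|\ge3$, take any two nodes $x,y\in U\setminus\{v\}$. If they are independent given $U\setminus\{x,y,v\}$ and dependent given $U\setminus\{x,y\}$, accept $v$ and stop.
2. For each eligible pair, run **probe**$(a,b,K(a,b),k)$.
3. If $k\ge1$, then for each eligible pair and each initial segment $L$ of its list, including the empty one, run **probe**$(a,b,L,k-1)$.
4. In rounds $j=1,\dots,|U|-2$, do the following for each eligible pair. Let $c$ be the $j$th entry of its list. Suppose that $c\notin K(a,b)$, and that either $v\in\{a,b\}$ or $I(a;b\mid c)>I(a;b\mid v)$. Then add $c$ to $K(a,b)$ and run **probe**$(a,b,K(a,b),k)$.
   If a probe stops the procedure in round $j$, erase all marks that this call made in rounds numbered above $j-k$.
5. Accept $v$.

When $k=0$, a probe is a single test, step 3 is skipped, and no mark is erased.

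**Procedure split$(a,b,Z)$**

1. Add the nodes of $W\setminus(Z\cup\{a,b\})$ to $Z$ one at a time. Stop just before the first addition that would make $a$ and $b$ dependent.
2. With the resulting $Z$, compute
$$X=\{w\in W\setminus(Z\cup\{a,b\}) : I(a;b\mid Z\cup\{w\})>0\}. \tag{4}$$
3. Replace the block $R$ by $R\setminus X$ followed by $X$.

For an example, take $k=0$ and the network in which $t$ is a parent of $a$ and $b$, and all three are parents of $c$. The draft is complete, so $t$ may be examined first. By (1), the list of $a,b$ begins with $c$. In round 1 the algorithm marks $c$ and finds that $\{t\}$ separates $a$ and $b$. The split produces the blocks $\{t,a,b\}$ and $\{c\}$. Next $c$ is accepted, and the retest removes the edge between $a$ and $b$.

### 3.2 Correctness

**Definition 1** Let $P$ be faithful to $G$. For non-adjacent $a,b$, let $C(a,b)$ be the set of their common children. A node $u\notin C(a,b)\cup\{a,b\}$ is an *exception* for $a,b$ if it is a parent of some $c\in C(a,b)$ with $I(a;b\mid u)\ge I(a;b\mid c)$. Let $E(a,b)$ be the set of exceptions. We call $P$ ***$k$-dominant*** if $|E(a,b)|\le k$ for all non-adjacent $a,b$.

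Throughout this subsection $P$ is $k$-dominant, and $C$ and $E$ refer to the original graph $G$. We show that three invariants hold before every peeling step.

* **(I1)** $G[W]$ is a perfect map of the marginal on $W$, and $M$ is its moral graph.
* **(I2)** No arc of $G[W]$ leads from a later block to an earlier block.
* **(I3)** $K(a,b)\subseteq C(a,b)\cup E(a,b)$ for all non-adjacent $a,b$.

They hold after Phase I. Assume that they hold before the current step. Graph notions below refer to $G[W]$ unless stated otherwise. By (I2), $R$ contains a sink. The set $U_v$ of a sink is its family, which is a clique of $M$. Hence step 3 of Phase II can choose a node.

**Lemma 1** *Suppose that $Z$ d-separates $a$ and $b$, and define $X$ by (4). Then $X$ is disjoint from $\mathrm{An}(Z\cup\{a,b\})$ and contains all descendants of its members.*

Proof: Put $A=\mathrm{An}(Z\cup\{a,b\})$. Adding a node of $A$ to $Z$ does not change the moral graph in (F1), so it preserves separation. This proves the first claim.

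Let $w\in X$, and let $w'$ be a proper descendant of $w$. Then $w'\notin A$, since $w\notin A$. Also $w'$ is not an ancestor of $w$. By (F1), the moral graph on $\mathrm{An}(A\cup\{w\})$ has a path from $a$ to $b$ that avoids $Z$. This path avoids $w'$, and it remains a path in the larger moral graph on $\mathrm{An}(A\cup\{w'\})$. So $w'\in X$. Q.E.D.

Fix a topological order of $G[W]$ in which $S$ precedes $R$. Let $v$ be the chosen node and $U=U_v$. The *tail* $D$ is the longest final segment of $U$ in which every node is adjacent in $G$ to all other nodes of $U$. It may be empty. We call $v$ *safe* if $v\in D$. The order and the tail are used only in the analysis.

**Lemma 2** *If $v$ is safe, then $G[W]$ is Markov equivalent to the DAG $G'$ obtained by adding $v$ to $G[W\setminus\{v\}]$ as a sink with parents $U\setminus\{v\}$.*

Proof: The neighbors of $v$ are $U\setminus\{v\}$ in both graphs. By (F2), it remains to compare the v-structures that contain $v$.

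If $v\to c\leftarrow u$ in $G[W]$, then $u\in U$, so $u$ is adjacent to $v$. Thus $v$ is not an endpoint of a v-structure in either graph. Any two non-adjacent nodes of $U$ lie outside $D$, so they precede $v$ and are parents of $v$ in both graphs. Hence the v-structures centered at $v$ also agree. Q.E.D.

**Lemma 3** *If $v$ is not safe, then some eligible pair $a,b\in U\setminus D$ is d-separated by*
$$Z^*=\bigl(S\cup(U\setminus D)\bigr)\setminus\{a,b\}.$$

Proof: Let $b$ be the last node of $U\setminus D$. Since $v\in U\setminus D$, the node $b$ equals or follows $v$, so $b\in R$. Let $W'$ consist of $b$ and all earlier nodes of $W$. This set is closed under taking ancestors, it contains $S$, and $W'\cap U=U\setminus D$. Let $M'$ be the moral graph of $G[W']$. By (F1), it suffices to find $a\in U\setminus D$ such that $Z^*$ separates $a$ and $b$ in $M'$.

Suppose first that $b$ is $v$ or a child of $v$. By the maximality of $D$, some other node $a\in U$ is not adjacent to $b$, and $a\notin D$. The neighbors of $b$ in $M'$ are its parents. They lie in $U\cap W'$ and differ from $a$, so they all lie in $Z^*$.

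Otherwise $b$ follows $v$ and is not adjacent to it. Take $a=v$. Since $b$ has no child in $W'$, it is not a neighbor of $v$ in $M'$. All neighbors of $v$ in $M'$ lie in $U\cap W'$, and hence in $Z^*$. Q.E.D.

**Lemma 4** *Let $a,b$ be a non-adjacent eligible pair. Then $D\subseteq C(a,b)$. Every $u\in U\setminus\{a,b\}$ outside $C(a,b)\cup E(a,b)$ satisfies $I(a;b\mid u)<I(a;b\mid c)$ for all $c\in D$. Consequently, the shortest initial segment of the list that contains $D$ lies in $C(a,b)\cup E(a,b)$, and so do the first $|D|$ entries.*

Proof: Neither $a$ nor $b$ is in $D$, and every node of $U\setminus D$ is a parent of every node of $D$. This gives $D\subseteq C(a,b)$. A node $u$ as in the statement is therefore outside $D$, so it is a parent of each $c\in D$. The inequality follows because $u$ is not an exception. Thus $u$ appears after all of $D$ in the list. Q.E.D.

**Proposition 1** *If $v$ is safe, **examine** accepts it and preserves (I3).*

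Proof: By Lemma 2, $G'$ is a perfect map of the marginal on $W$. An eligible pair containing $v$ is adjacent in $G'$. For any other eligible pair, every set (3) contains $v$ and opens $a\to v\leftarrow b$ in $G'$. So no probe finds an independence, and $v$ is accepted.

Suppose that $c$ is marked for a non-adjacent pair $a,b$. By Lemma 4, $v\in C(a,b)$. The marking rule then gives $I(a;b\mid c)>I(a;b\mid v)$. If $c\in D$, then $c\in C(a,b)$. Otherwise $c$ is a parent of $v$ in $G$, so it is a common child or an exception. Q.E.D.

**Proposition 2** *If $v$ is not safe, **examine** returns a triple and preserves (I3).*

Proof: Suppose that step 1 accepts. By Lemma 1, $v$ is not an ancestor of any other node of $U$. All children of $v$ lie in $U$, so $v$ is a sink and $U$ is its family. Then $v$ is safe, a contradiction.

Take $a,b$ and $Z^*$ from Lemma 3. A separating set contains no common child, so $C(a,b)\cap U=D$. Let $L$ be the shortest initial segment of the list of $a,b$ that contains $D$. By Lemma 4,
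$$D\subseteq L\subseteq D\cup E(a,b),\qquad |L|\le|D|+k.$$

*Case 1: $v\in E(a,b)$.* Then $k\ge1$, and $F=L\setminus(D\cup\{v\})$ has at most $k-1$ elements. With this $L$ and $F$, the set (3) is $Z^*$. So the procedure stops in step 3 at the latest, before it makes any mark.

*Case 2: $v\notin E(a,b)$.* Since $v\notin D$, we also have $v\notin C(a,b)$. By Lemma 4, either $v\in\{a,b\}$ or $I(a;b\mid c)>I(a;b\mid v)$ for all $c\in D$.

Suppose that the procedure completes step 2 and rounds $1,\dots,|L|$ without stopping. All of $D$ is then marked for $a,b$, and all new marks for this pair lie in $L$. Together with (I3), this gives
$$D\subseteq K(a,b)\cap U\subseteq D\cup E(a,b).$$
The pair is probed in step 2 and after each new mark, so it has been probed with this value of $K(a,b)$. The set $F=(K(a,b)\cap U)\setminus D$ has at most $k$ elements and makes (3) equal to $Z^*$. This is a contradiction.

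So the procedure stops either before step 4 or in some round $j\le|D|+k$. Every new mark that is kept, for any pair, was made in a round numbered at most $j-k\le|D|$. It is therefore among the first $|D|$ entries of that pair's list. By Lemma 4, (I3) is preserved. Q.E.D.

**Proposition 3** *Phase II calls **examine** at most $2N-1$ times, and $H$ is Markov equivalent to $G$.*

Proof: Propositions 1 and 2 maintain (I3) and show that $v$ is accepted exactly when it is safe.

Suppose that $v$ is accepted. It is a sink of the perfect map $G'$, so $G[W\setminus\{v\}]$ is a perfect map of the new marginal. By (F1), $M$ is also the moral graph of $G'$. Deleting the sink $v$ can alter the remaining moral edges only among its parents, and these pairs are retested. Thus (I1) is maintained, and (I2) is unaffected.

Suppose that $(a,b,Z)$ is returned. The nodes $a,b$ are joined in $M$, so they are dependent given $W\setminus\{a,b\}$. Hence step 1 of **split** does meet a node whose addition creates dependence, and that node belongs to $X$. Since $S\subseteq Z\cup\{a,b\}$, we have $X\subseteq R\setminus\{a,b\}$. The pair is eligible, so $R\setminus X$ is also nonempty. Lemma 1 gives (I2), and (I1) is unaffected.

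Consider the partition of $V$ into the current blocks and the deleted singletons. A split increases its number of parts, and a deletion never decreases it. So there are at most $N-1$ splits, in addition to $N$ deletions.

Finally, use induction in the reverse order of deletion. Suppose that $v$ was deleted from $W$ and that $H[W\setminus\{v\}]$ is equivalent to $G[W\setminus\{v\}]$. By (F2), adding a sink with the same parents to both graphs preserves equivalence. So $H[W]$ is equivalent to $G'$, and hence to $G[W]$. Q.E.D.

### 3.3 Complexity Analysis

Constants in this subsection may depend on $k$.

**Theorem 1** *Fix $k\ge0$. Let $P$ be $k$-dominant with perfect map $G$, and let $d\ge1$ bound the number of parents of a node. Given $k$ and exact tests, the algorithm outputs the Markov equivalence class of $G$ using*
$$O\bigl(N^2+d^k\min\{N^3,Nd^3\}\bigr)$$
*tests and polynomial additional time. In particular, it uses $O(N^{k+3})$ tests. If $k=0$ and $G$ is a polytree, it uses $O(N^2)$ tests.*

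Proof: Correctness is Proposition 3. Phase I uses $\binom N2$ tests. Each split uses at most $2N$, so all splits together use $O(N^2)$. Since $R$ contains a sink, the choice of $v$ ensures $|U|\le d+1$. A probe with parameter $i\le k$ therefore costs $O(d^i)$ tests.

Steps 1–3 of **examine** cost $O(d^{k+2})$ tests per call, apart from computing lists. A call erases at most $k\binom{d+1}2$ marks, and the probes caused by those marks also cost $O(d^{k+2})$. Updating $M$ costs $O(d^2)$. Over all calls these costs total $O(Nd^{k+2})$.

Let $\tau$ count the combinations $(\{a,b\},c)$ of three distinct nodes that occur together in some examined set $U$. There are fewer than $2N$ calls, so $\tau=O(\min\{N^3,Nd^3\})$. Each combination needs at most one test for the lists. It also becomes a kept mark at most once, at the cost of one probe. These costs total $O(d^k\tau)$. Since we may take $d\le N$, the stated bound follows. The remaining work consists of sorting, enumerating the sets (3) and elementary graph operations.

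Now let $k=0$ and let $G$ be a polytree. The incidence graph between the nodes and the families of $G[W]$ is a forest, since it arises by splitting each node into an incoming and an outgoing copy joined by an edge. Hence, if two nodes share a family, each of their common neighbors in $M$ lies in that family. It follows that every examined $U$ with $|U|\ge3$ is the family of some node $c$. Calls with $|U|\le2$ cost $O(1)$.

Two parents of $c$ are dependent given $Z$ exactly when $Z$ contains $c$ or a descendant of $c$. So if $v=c$, step 1 accepts.

If $v$ is a parent of $c$, then $c$ and its descendants lie in $R$. Should step 4 be reached, $c$ is unmarked for every eligible pair of parents, since otherwise step 2 would have stopped. Round 1 then stops at the first such pair, because $c$ is the only entry of its list with a positive value. Only the at most $|U|-1$ pairs containing $c$ can come earlier. So the call costs $O(|U|^2)$, including lists. The following split takes $X$ to be $c$ and its descendants. No parent of $c$ is examined again until $c$ has been deleted.

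Thus each $c$ accounts for at most two calls with $|U|\ge3$. If $c$ has $d_c$ parents, then $\sum_c d_c<N$, and the total is $O(N^2+\sum_c d_c^2)=O(N^2)$. Q.E.D.

The quadratic bound is optimal for tests between single nodes. The empty network and a network with one arc give different answers only to tests on the endpoints of that arc. We now show that the general bound is optimal too.

**Theorem 2** *Fix $k\ge0$. Suppose that a randomized algorithm makes at most $Q$ exact queries $I(Y_1;Y_2\mid Z)$, where $Y_1,Y_2,Z$ are sets of nodes. Suppose that, for every $k$-dominant distribution on $N$ variables with finite ranges, it finds the equivalence class with probability at least $2/3$. Then $Q=\Omega(N^{k+3})$.*

Proof: We construct a distribution $P_0$ and $\Omega(N^{k+3})$ alternatives. Each alternative has a different equivalence class from $P_0$, but its entropy differs from that of $P_0$ on only one set.

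*Components.* Let $V=\{1,\dots,N\}$. For $2\le r\le N$, and for $A\subseteq V$ with $|A|=r$, define
$$h_r(Y)=\min(|Y|,r),\qquad h_A(Y)=h_r(Y)-\mathbf 1[Y=A].$$
For a sufficiently large prime $q$, all of these are entropy functions in units of $\log q$. To see this, assign a vector $z_i\in\mathbb F_q^r$ to each node $i$, and give the node the value $\langle z_i,\xi\rangle$ for a uniformly random $\xi\in\mathbb F_q^r$. The entropy of a set is then the rank of its vectors.

For $h_r$, take vectors in general position. For $h_A$, confine the vectors of $A$ to a fixed hyperplane. Each $Y\ne A$ with $|Y|\le r$ has at most $r-1$ members in $A$. So some $|Y|\times|Y|$ minor of its vectors is a nonzero polynomial in the free coordinates. When $q$ exceeds the degree of the product of these polynomials, they can all be made nonzero at once. The rank function is then $h_A$.

By (2), the component $h_r$ contributes $\mathbf 1[|Z|=r-1]$ to $I(x;y\mid Z)$. The component $h_A$ contributes
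$$\mathbf 1[|Z|=r-1]-\mathbf 1[Z\cup\{x\}=A]-\mathbf 1[Z\cup\{y\}=A]+\mathbf 1[Z=A]+\mathbf 1[Z\cup\{x,y\}=A]. \tag{5}$$
We combine independent components by giving each node the tuple of its values. The contributions then add, and each is nonnegative.

*The base distribution.* Put $n=\lfloor N/2\rfloor$ and $V_0=\{1,\dots,n\}$. Let $P_0$ combine the following components:

* (i) $h_r$ for each $r\not\equiv1\pmod3$;
* (ii) $h_A$ for each $A$ with $|A|\equiv2\pmod3$;
* (iii) $h_A$ for each $A\not\subseteq V_0$ with $|A|\equiv0\pmod3$, taking $\sum_{i\in A}i$ copies if $|A|=3$ and one copy otherwise.

If $|Z|\not\equiv0\pmod3$, group (i) makes $I(x;y\mid Z)$ positive. If $|Z|\equiv0\pmod3$, group (i) contributes nothing. In that case group (ii) contributes exactly 1, through $A=Z\cup\{x,y\}$, and group (iii) contributes a positive amount exactly when $Z\not\subseteq V_0$. So $P_0$ has no conditional independences. It is faithful to a complete DAG and is vacuously $k$-dominant.

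For distinct $a,b\notin V_0$ and any other node $u$, only components with $r=2$ or $r=3$ contribute to $I(a;b\mid u)$. By (5),
$$I(a;b\mid u)=\tbinom N2-1+a+b+u. \tag{6}$$

*The alternatives.* Choose two nodes $a,b\notin V_0$. Choose $j$ with $0\le j\le n/2$ such that $j+k$ is a positive multiple of 3. Choose $F\subseteq\{j+2,\dots,n\}$ with $|F|=k$. Put
$$T=\{1,\dots,j\}\cup F,\qquad A=T\cup\{a,b\}.$$
Different choices give different sets $A$, and their number is $m=\Omega(N^{k+3})$.

Obtain $P_A$ from $P_0$ by replacing the component $h_A$ in group (ii) with $h_{|A|}$. This changes only the entropy of $A$. By the case analysis above, $I(x;y\mid Z)$ now vanishes exactly when $Z\cup\{x,y\}=A$ and $Z\subseteq V_0$. This means $\{x,y\}=\{a,b\}$ and $Z=T$. An independence between larger sets would imply at least two such statements, so there is none.

Order the nodes as $T$, then $a,b$, then $V\setminus A$. Let $G_A$ contain every forward arc except $a\to b$. By the chain rule, $P_A$ factorizes according to $G_A$. Its only independence is a d-separation of $G_A$, so it is faithful to $G_A$.

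The only non-adjacent pair is $a,b$. Its common children are $V\setminus A$, and the smallest of them is $j+1$. Since $|A|\ge5$, equation (6) also holds for $P_A$. Hence $E(a,b)=F$, and $P_A$ is $k$-dominant.

*Counting queries.* The answer to a query is determined by the entropies of at most four sets. So a run on $P_0$ involves at most $4Q$ sets, and one of our $m$ sets $A$ is involved with probability at most $4Q/m$. When it is not involved, the run on $P_A$ with the same random choices is identical. On $P_A$ the algorithm therefore outputs the complete graph with probability at least $2/3-4Q/m$. This probability must be at most $1/3$, so $Q\ge m/12$. Q.E.D.

## 4 Results on Normal and Weakly Dependent Networks

We now compare our assumption with that of [Cheng *et al.*, 1997].

**Definition 2** Let $P$ be faithful to $G$. A pair $a,b$ joined by at most one path is *normal*. Any other pair is *normal* if $I(a;b\mid Z)<I(a;b\mid Z')$ whenever the paths between them that are open given $Z$ form a proper subset of those open given $Z'$. The distribution is ***normal DAG-faithful*** if every pair is normal.

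This is Definition 1 of that paper, with the increase understood strictly, as the proof of its Lemma 2 requires. We use only comparisons in which $Z$ and $Z'$ differ by one node.

**Proposition 4** *A faithful distribution is 0-dominant if (a) every non-adjacent pair is normal, or (b) every non-adjacent pair is marginally independent.*

Proof: Let $a\to c\leftarrow b$ be a v-structure, and let $u\notin C(a,b)$ be another parent of $c$. We must prove (1).

(a) Let $Z$ be $\emptyset$ or $\{u\}$. Since $c\notin\mathrm{An}(Z\cup\{a,b\})$, adding $c$ to $Z$ closes no path between $a$ and $b$, and it opens $a\to c\leftarrow b$.

Suppose that some path among the proper ancestors of $c$ joins $u$ to $a$ or $b$. Take a shortest one, and say that it ends at $b$. Prefixing $a\to c\leftarrow u$ gives a second path between $a$ and $b$. It is open given $\{c\}$ and closed given $\{c,u\}$. Adding $u$ to $\{c\}$ opens nothing, because $u$ is an ancestor of $c$. Normality therefore gives
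$$I(a;b\mid u)<I(a;b\mid u,c)<I(a;b\mid c).$$

If there is no such path, the empty set d-separates $u$ from $\{a,b\}$. Then $I(a;b\mid u)=I(a;b)$. If at least two paths join $a$ and $b$, normality gives $I(a;b)<I(a;b\mid c)$. Otherwise faithfulness gives $I(a;b)=0<I(a;b\mid c)$.

(b) If $u$ were adjacent to both $a$ and $b$, it would be a non-collider between them, and they would be marginally dependent. So $u$ is not adjacent to, say, $a$. The empty set then d-separates $a$ from $\{b,u\}$, and $I(a;b\mid u)=0<I(a;b\mid c)$. Q.E.D.

The correctness argument of Cheng, Bell and Liu needs normality only for non-adjacent pairs. Part (a) and Theorem 1 improve their $O(N^4)$ to $O(N^3)$ under that relaxed assumption as well. The assumption on all pairs is far more restrictive.

**Proposition 5** *A distribution faithful to $G$ is normal DAG-faithful if and only if $G$ is a polytree. Hence the algorithm with $k=0$ learns every normal DAG-faithful distribution with $O(N^2)$ tests.*

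Proof: In a polytree every pair is normal by definition. Conversely, suppose that every pair is normal and that $G$ has an undirected cycle. Let $c$ be the last node of the cycle in a topological order. Among the paths that join two parents of $c$ and use only nodes before $c$, take a shortest one, $\pi$, with endpoints $a,b$. No interior node of $\pi$ is a parent of $c$. Let $Z$ consist of the colliders of $\pi$ and the parents of $c$ other than $a,b$.

At least two paths join $a$ and $b$. Adding $c$ to $Z$ opens $a\to c\leftarrow b$ and closes none of them. Thus
$$I(a;b\mid Z\cup\{c\})>I(a;b\mid Z).$$

Given $Z\cup\{b\}$, the only open path from $a$ to $c$ is the arc. Indeed, a path arriving through another parent is blocked there, and a path arriving through a child leaves $\mathrm{An}(Z\cup\{a,b,c\})$. Given $Z$, the path $\pi$ followed by $b\to c$ is open as well. Thus
$$I(a;c\mid Z)>I(a;c\mid Z\cup\{b\}).$$

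Add the two inequalities. By the chain rule both sides equal $I(a;\{b,c\}\mid Z)$, a contradiction. The last claim follows from Proposition 4 and Theorem 1. Q.E.D.

Dominance, in contrast, places no restriction on the graph. Fix any DAG $G$, and let node $w$ take $r_w\ge2$ values. Write its conditional probability table as
$$P_\theta(x_w\mid x_{\mathrm{pa}(w)})=\frac{1+\theta_w(x_w,x_{\mathrm{pa}(w)})}{r_w},\qquad \sum_{x_w}\theta_w(x_w,x_{\mathrm{pa}(w)})=0.$$
The arrays $\theta$ form a vector space, and all sufficiently small $\theta$ give valid tables.

**Proposition 6** *For every DAG and almost every $\theta$, the distribution $P_{\varepsilon\theta}$ is 0-dominant for all sufficiently small $\varepsilon>0$. Consequently, the proportion by volume of 0-dominant distributions in the ball $\|\theta\|\le\varepsilon$ tends to 1 as $\varepsilon\to0$.*

Proof: Each independence not implied by $G$ is a system of polynomial equations in $\theta$. Almost all tables are faithful [Meek, 1995b], so each system contains a nonzero polynomial. Let $f$ be the product of one such polynomial from each system. For almost every $\theta$ we have $f(\theta)\ne0$. Then $f(\varepsilon\theta)$ has finitely many zeros in $\varepsilon$, so $P_{\varepsilon\theta}$ is faithful for all small $\varepsilon>0$.

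Fix non-adjacent $a,b$ and a third node $u$. Let $\mathbb E$ denote expectation under the uniform distribution, and let $\mathbb E_a,\mathbb E_b$ average over $x_a,x_b$ respectively. Relative to the uniform distribution, the marginal on $a,b,u$ has density
$$p=1+\varepsilon g+O(\varepsilon^2),\qquad g=\sum_{w\in\{a,b,u\}}\mathbb E[\theta_w\mid x_a,x_b,x_u].$$
The terms for other nodes $w$ vanish on averaging over $x_w$.

The value $I(a;b\mid u)$ is the relative entropy of $p$ with respect to $\tilde p=(\mathbb E_ap)(\mathbb E_bp)/(\mathbb E_a\mathbb E_bp)$. Put $\Delta=(1-\mathbb E_a)(1-\mathbb E_b)$. Then $p-\tilde p=\varepsilon\Delta g+O(\varepsilon^2)$. With natural logarithms, this gives
$$I(a;b\mid u)=\tfrac12\varepsilon^2\,\mathbb E[(\Delta g)^2]+O(\varepsilon^3).$$

The operator $\Delta$ annihilates every function that does not depend on both $x_a$ and $x_b$. As $a,b$ are non-adjacent, it annihilates the terms $w=a$ and $w=b$. It also annihilates the term $w=u$ unless $u\in C(a,b)$.

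If $u\in C(a,b)$, the linear map $\theta_u\mapsto\Delta g$ is nonzero: take $\theta_u$ to be a product of nonzero mean-zero functions of $x_a$, $x_b$ and $x_u$. So, for almost every $\theta$, the value $I(a;b\mid u)$ is of exact order $\varepsilon^2$ for common children and is $O(\varepsilon^3)$ for all other nodes. There are finitely many triples, so there are no exceptions for small $\varepsilon$. The statement about volume follows by rescaling to the unit ball and applying dominated convergence. Q.E.D.

## 5 Discussion

The idea that numerical tests can replace an exponential search for separating sets is due to [Cheng *et al.*, 1997; Cheng *et al.*, 2002]. The closest later analysis is [Chickering and Meek, 2006]. It confines the monotone assumption of the 2002 paper to graphs whose non-adjacent nodes are marginally independent, and learns those graphs with $O(N^2)$ tests. Proposition 5 is in the same spirit. By Proposition 4(b), that class is contained in ours. Theorem 2 shows that a quadratic bound cannot extend to the whole of our class.

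For arbitrary faithful distributions, known bounds grow exponentially with a graph parameter. They include $O(N^2+Nd^22^d)$ for in-degree $d$ [Mokhtarian *et al.*, 2021], $N^{O(\omega)}$ for clique number $\omega$ [Mokhtarian *et al.*, 2022], and $N^{O(s)}$, where $s$ is the size of the largest undirected clique of the essential graph [Franquesa Monés *et al.*, 2026]. Polynomially many tests recover a coarser description of the graph [Shiragur *et al.*, 2024]. Those results do not need dominance, while ours needs no restriction on the graph.

The numerical values are essential to our bound. By Proposition 6, every DAG has a 0-dominant distribution, so the exponential lower bounds for yes-or-no tests still apply to our class. Numerical information has also been used in other ways. Polynomial guarantees are known when conditional entropies reveal a node ordering [Gao and Aragam, 2021]. Information among three variables is used to rank candidate separating nodes in [Affeldt and Isambert, 2015].

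Several of our tools come from earlier work. Phase I is total conditioning [Pellet and Elisseeff, 2008]. Deleting nodes recursively, preferring small Markov boundaries and updating them locally follow [Mokhtarian *et al.*, 2021]. Lemma 2 is closely related to their criterion for removability. Versions of Lemma 1 appear in [Shiragur *et al.*, 2024; Franquesa Monés *et al.*, 2026]. Hiding a missing arc in a clique is the usual device in lower bounds for yes-or-no tests [Mokhtarian *et al.*, 2021; Zhang *et al.*, 2024]. Changing a uniform matroid on one set is a standard device for matroid oracles [Jensen and Korte, 1982]. The new parts are the dominance condition, the argument that ranking finds the tail, the marking scheme, and the matching lower bound for exact information values.

Our results count exact tests. Condition-sets can be large, and we give neither a sample bound nor experiments. The algorithm must be given a valid $k$. Proposition 6 concerns weak dependence and does not say how often dominance holds in applications. Finally, the distributions in Theorem 2 have large ranges, and we leave open whether the same lower bound holds for binary variables.
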